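# Global optimality of independent components for $k$-means on whitened data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to learn features without labels is to whiten the data and run $k$-means. On natural images, the centroids resemble the filters of independent component analysis (ICA), a fact that has been explained only in special cases. In this paper, we consider mixtures of $d$ i.i.d. symmetric sources and characterize the *global* minimizers of the $k$-means objective. Suppose that the tails decay like $\exp(-\kappa t^\beta)$ with $\beta<2$, as for Laplace sources, and that $d$ is large. We show that the unique optimal set of $2d$ centroids consists exactly of the ICA directions, taken with both signs. Up to logarithmic factors, $d^2$ samples suffice to recover almost all of them. For spherical $k$-means, we prove exact recovery in every dimension and for every non-Gaussian scale mixture of Gaussians. We also locate the limits of the phenomenon. With $d^\gamma$ centroids, a typical centroid combines $\lceil\gamma\rceil$ sources in explicit proportions. With tails lighter than Gaussian, it is asymptotically orthogonal to every ICA direction, however sparse the sources are.

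## 1 Introduction

Learning linear filters from unlabeled signals is a basic task in machine learning and in models of early vision. Sparse coding (Olshausen and Field, 1996) and ICA (Comon, 1994; Bell and Sejnowski, 1997) both extract localized, oriented filters from natural images. Coates, Lee and Ng (2011) observed that $k$-means finds very similar filters once the data are whitened, and that the resulting features compete with those of more elaborate methods. This is surprising, because $k$-means is designed to find clusters, whereas the usual ICA models have a single mode.

Vinnikov and Shalev-Shwartz (2014) proposed an explanation: on whitened mixtures of sparse independent sources, $k$-means recovers the ICA filters. They analyze particular sparse distributions and support the wider claim with experiments. To the best of our knowledge, the following question has remained open, even for the Laplace law. *For a fixed source distribution and in high dimension, are the optimal centroids the ICA directions?*

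The existing theory addresses other situations. Consistency results (Pollard, 1981) and fast rates (Levrard, 2015) relate empirical minimizers to population minimizers without identifying the latter. High-resolution quantization theory lets $k$ grow in fixed dimension (Graf and Luschgy, 2000). Exact recovery by convex relaxation (Nellore and Ward, 2015; Awasthi et al., 2015) assumes separated clusters. Finally, Schnass (2014) studies the K-SVD criterion, whose one-sparse case is spherical $k$-means, and gives conditions under which the generating dictionary is a *local* optimum.

We answer the question as follows:

- For tails of index $\beta<2$ and large $d$, we find the exact and unique global minimizer of $k$-means with $2d$ centroids. No orthogonality, symmetry or normalization is imposed on the centroids.
- We give a finite-sample guarantee for the whole procedure, including empirical whitening.
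- For spherical $k$-means and Gaussian scale mixtures, we prove exact recovery in every dimension.
- We show that recovery fails for light tails and for polynomially overcomplete codebooks.

## 2 Problem statement

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_p=(\sum_i|z_i|^p)^{1/p}$ for $p>0$, and $e_1,\dots,e_d$ for the canonical basis. The positive part of $a$ is $a_+$, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The letter $K$ denotes constants that may change from line to line. They depend only on the source law and on any parameter shown as a subscript.

### 2.1 Background material on ICA and $k$-means

We observe $x=As$, where $A\in\mathbb R^{d\times d}$ is invertible and $s$ has independent centered coordinates of unit variance. The ICA filters are the rows of $A^{-1}$. With $W=(AA^\top)^{-1/2}$, the whitened signal is $Wx=Us$, where $U=WA$ is orthogonal.

A centroid $c$ in the whitened space defines the filter $Wc$, whose output is $\langle Wc,x\rangle=\langle U^\top c,s\rangle$. Since $k$-means commutes with orthogonal maps, we work in the coordinates of $s$. There, a centroid gives an ICA filter exactly when it lies on a coordinate axis.

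A *codebook* is a list $\mathcal C=(c_1,\dots,c_k)$ of points of $\mathbb R^d$. The $k$-means objective is

$$F(\mathcal C)\triangleq\mathbb E\min_j\|s-c_j\|^2=d-G(\mathcal C),$$

where

$$G(\mathcal C)\triangleq\mathbb E\max_jS_{c_j},\qquad S_c\triangleq2\langle c,s\rangle-\|c\|^2 .$$

We call $S_c$ the *score* of $c$ and $G$ the *gain*. Spherical, or gain-shape, $k$-means (Coates and Ng, 2012) minimizes over unit vectors $u_1,\dots,u_k$ the function

$$F_{\rm sph}(u_1,\dots,u_k)\triangleq\mathbb E\min_j\min_{a\in\mathbb R}\|s-au_j\|^2=d-\mathbb E\max_j\langle u_j,s\rangle^2 .$$

### 2.2 Main objectives

Our reference codebook is the set of vertices of a cross-polytope,

$$\mathcal C^\star=(c_1^\star,\dots,c^\star_{2d})\triangleq(\pm re_1,\dots,\pm re_d),\qquad r\triangleq\mathbb E\|s\|_\infty .$$

Its gain is $r^2$. We want to know when it minimizes $F$ globally. As the order of the centroids is arbitrary, we measure the error of a codebook of size $2d$ by

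$$\operatorname{err}(\mathcal C)\triangleq\min_{\pi}\frac1{2d}\sum_{j=1}^{2d}\min\big\{\|c_j-c^\star_{\pi(j)}\|^2,1\big\},$$

where $\pi$ ranges over permutations.

### 2.3 Probabilistic model of the sources

Throughout, $s_1,\dots,s_d$ are independent copies of a symmetric variable $\xi$ of unit variance. The law of $\xi$ does not depend on $d$.

**Definition 1.**

1. $\xi$ has *tail index* $\beta>0$ if it has a bounded density $f$ and, for some $\kappa>0$,
$$f(t)/\Pr(\xi>t)\sim\kappa\beta t^{\beta-1}\quad\text{as }t\to\infty .$$
2. $\xi$ has *light tails* if $t^{-2}\log\Pr(|\xi|>t)\to-\infty$. This includes all bounded variables.
3. $\xi$ is a *Gaussian scale mixture* if it has the law of $\sqrt v\,g$, with $g$ standard Gaussian and $v\ge0$ independent of $g$.

The Laplace law, the logistic law and the Laplace law with additive Gaussian noise have tail index $1$. The generalized Gaussian density proportional to $\exp(-\kappa|t|^\beta)$ has tail index $\beta$, and it has light tails when $\beta>2$. Gaussian scale mixtures include the Laplace, logistic and Student laws (Andrews and Mallows, 1974), as well as the Bernoulli–Gaussian law.

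## 3 Main results

**Theorem 1 (Global minimum of $k$-means).** *Suppose that:*

- **(Tails)** *$\xi$ has tail index $\beta\in(0,2)$;*
- **(Dimension)** *$d\ge d_0$, where $d_0$ depends only on the law of $\xi$.*

*Then every codebook $\mathcal C$ of size $2d$ satisfies*

$$F(\mathcal C)-F(\mathcal C^\star)\ge\tfrac14\operatorname{err}(\mathcal C).$$

*In particular, $\mathcal C^\star$ is the unique global minimizer up to order, and the optimal value is $d-r^2$.*

For each $d\ge d_0$, the optimal centroids thus lie exactly on the ICA directions. For Laplace sources, their common length is $r=(1+\frac12+\dots+\frac1d)/\sqrt2$. Near $\mathcal C^\star$, the bound is sharp up to the factor $4$, because keeping the Voronoi cells of $\mathcal C^\star$ gives $F(\mathcal C)-F(\mathcal C^\star)\le\frac1{2d}\sum_j\|c_j-c_j^\star\|^2$.

The condition on the dimension cannot be dropped. Take $d=2$ and rescale the Laplace density to $e^{-|t|}/2$, so that $G(\mathcal C^\star)=9/4$. Split the region $\{|s_2|>1+|s_1|/2\}$, of probability $p=2/(3e)$, by the sign of $s_2$. Split its complement by the sign of $s_1$. The four cell means have gain at least $49p/9+(1-2p/3)^2/(1-p)>2.26$.

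**Recovery from finitely many signals.** Given independent samples $x^1,\dots,x^n$, let $\hat W=(\frac1n\sum_lx^lx^{l\top})^{-1/2}$.

**Theorem 2 (Sample complexity).** *Under the conditions of Theorem 1, let $n\ge d^2$. With probability at least $1-1/n$, every codebook $\hat{\mathcal C}$ of size $2d$ that minimizes $\sum_l\min_j\|\hat Wx^l-c_j\|^2$ satisfies*

$$\operatorname{err}\big(A^\top\hat W\hat{\mathcal C}\big)\le(\log n)^K\frac d{\sqrt n}.$$

The learned filter $\hat W\hat c_j$ outputs $\langle A^\top\hat W\hat c_j,s\rangle$. When the right-hand side is small, almost every source therefore has a filter whose output is close to $\pm rs_i$.

**Recovery in every dimension.** For the spherical objective, no condition on $d$ is needed.

**Theorem 3 (Global minimum of spherical $k$-means).** *Let $\xi$ be a Gaussian scale mixture that is not Gaussian, and let $2\le k\le d$. The global minimizers of $F_{\rm sph}$ are exactly the lists $(\pm e_{i_1},\dots,\pm e_{i_k})$ with distinct indices.*

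**Limits of recovery.** We now return to $F$ and vary both the tails and the size of the codebook. Let $q(s)$ be the centroid nearest to $s$, with ties broken by index. We write $\{\gamma\}=\gamma-\lfloor\gamma\rfloor$.

**Theorem 4 (Other codebook sizes and light tails).** *Let $d\to\infty$ with $\log k/\log d\to\gamma\in(0,\infty)$, and take any optimal codebooks of size $k$.*

*(a) If $\xi$ has tail index $\beta\in(0,2)$, the sorted absolute coordinates of $q(s)/r$ converge in probability, in $\ell_2$, to*

$$z^\gamma\triangleq\big(\underbrace{1,\dots,1}_{\lfloor\gamma\rfloor},\ \{\gamma\}^{1/\beta},0,0,\dots\big).$$

*(b) If $\xi$ has light tails, then $\|q(s)\|_\infty/\|q(s)\|\to0$ in probability.*

In case (a), the squared cosine between $q(s)$ and the closest ICA direction tends to $1$ for $\gamma\le1$, and to $1/(\lfloor\gamma\rfloor+\{\gamma\}^{2/\beta})<1$ for $\gamma>1$.

For generalized Gaussian sources, Theorem 1 and case (b) place the transition exactly at $\beta=2$. Case (b) also covers a source that equals $\pm\theta^{-1/2}$ with total probability $\theta$ and vanishes otherwise, for any fixed $\theta>0$. Sparsity and large kurtosis therefore do not suffice for recovery in high dimension.

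## 4 Architecture of the proof of Theorem 1

We replace the joint optimization over $2d$ centroids by an optimization over a single one.

**Reduction to one centroid.** For any function $\alpha$ of $s$, we have

$$\max_jS_{c_j}\le\alpha+\sum_j(S_{c_j}-\alpha)_+ .$$

This is the Lagrangian bound for facility location (Cornuéjols et al., 1977), which also underlies the linear programming certificates of Nellore and Ward (2015) and Awasthi et al. (2015). We show that it can be tight without any separation between clusters.

Let $M_1\ge M_2$ be the two largest values among the $|s_i|$. We place $\alpha$ halfway between the two best scores in $\mathcal C^\star$:

$$\alpha\triangleq r(M_1+M_2)-r^2,\qquad g_c\triangleq(S_c-\alpha)_+,\qquad\Phi(c)\triangleq\mathbb E\,g_c .$$

Let $M'=\max_{i\ge2}|s_i|$. We have $M_1+M_2\ge s_1+M'$, with equality on the event $\mathcal E=\{s_1>M'\}$. Hence

$$S_{re_1}-\alpha\le r(s_1-M'),\qquad g_{re_1}=r(s_1-M')_+ .\tag{1}$$

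By symmetry, $\Phi$ takes a common value $\Phi^\star$ on $\mathcal C^\star$, and

$$\max_jS_{c_j^\star}=\alpha+\sum_jg_{c_j^\star}.\tag{2}$$

Symmetry also gives $\Pr(\mathcal E)=1/(2d)$ and $\mathbb E[s\mid\mathcal E]=re_1$.

**Control of $\Phi$.** The main step shows that the vertices maximize $\Phi$ over all of $\mathbb R^d$.

**Proposition 1.** *Under the conditions of Theorem 1, every $c\in\mathbb R^d$ satisfies*

$$\Phi(c)\le\Phi^\star-\frac1{8d}\min\{\operatorname{dist}(c,\mathcal C^\star)^2,1\}.$$

Near $re_1$, we freeze the cell $\mathcal E$, which gives the quadratic surrogate $\Phi^\star-\|c-re_1\|^2/(2d)$. We then bound the residual due to signals that cross the boundary of the cell. Jenatton, Gribonval and Bach (2012) use such a split for sparse coding, with frozen sign patterns. Our control of the boundary plays the role of the margin condition of Levrard (2015).

For small perturbations, the residual has relative size $O(\log d/r^2+1/\log d)$. This vanishes because $\beta<2$. Far from the vertices, a large deviation bound gives $\Phi(c)=o(1/d)$.

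**Control of repeated centroids.** Two centroids near the same vertex compete for the same signals.

**Proposition 2.** *Under the conditions of Theorem 1, if $c$ and $c'$ are within distance $1$ of the same vertex, then $\mathbb E\min\{g_c,g_{c'}\}\ge1/(8d)$.*

**End of the proof.** For large $d$, the unit balls around the vertices are disjoint. In each ball that meets $\mathcal C$, choose one centroid as *leader*. Call the other centroids in the ball *followers*, and let $\ell(j)$ be the leader of follower $j$. Since $g_{c_j}\le g_{c_{\ell(j)}}+(g_{c_j}-g_{c_{\ell(j)}})_+$, identity (2) gives, for every $s$,

$$\max_jS_{c_j^\star}-\max_jS_{c_j}\ \ge\ \sum_jg_{c_j^\star}-\sum_jg_{c_j}+\sum_{j\text{ follower}}\min\{g_{c_j},g_{c_{\ell(j)}}\}.\tag{3}$$

Take expectations and apply Propositions 1 and 2. A leader at distance $t$ from its vertex contributes at least $t^2/(8d)$. Every other centroid contributes at least $1/(8d)$. Matching the leaders to their vertices and the other centroids arbitrarily, we find that the right-hand side of (3) has expectation at least $\operatorname{err}(\mathcal C)/4$. This proves Theorem 1. ∎

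## 5 Conclusion

We have shown that whitening followed by $k$-means solves ICA exactly in high dimension when the sources have tail index below $2$ and there are $2d$ centroids. Typical centroids stop being ICA directions when the tails are light or the codebook is polynomially larger.

Several questions remain. Our threshold $d_0$ is not explicit. Polynomial tails and tails of exactly Gaussian order are covered only for spherical $k$-means, and only for scale mixtures. We have also assumed a common law for the sources. Finally, our results describe global minimizers, and we do not know when Lloyd's algorithm reaches them from a random start.

## A Proof of Propositions 1 and 2

Here $\xi$ has tail index $\beta\in(0,2)$ and $d$ is large. We set

$$L=\log d,\qquad w=r/L,\qquad T(t)=\Pr(|\xi|>t),\qquad\vartheta=\min\{1,2/\beta-1\}.$$

We use two lemmas, both proved in Appendix E.

**Lemma 1 (Extreme values).** *We have $\kappa r^\beta\sim L$. Let $M$ be the maximum of $m$ independent copies of $|\xi|$, with $d/3\le m\le d$. For every $p\ge1$,*

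$$\|M-r\|_{L^p}\le K_pw,\qquad\mathbb E\exp\big(p(r-M)_+/w\big)\le K_p .\tag{4}$$

*Moreover, $rw/(Kd)\le\Phi^\star\le Krw/d$, and for all $y\in\mathbb R$,*

$$f(y)\le\frac K{wd}\exp\big(K\min\{(r-y)_+,r\}/w\big).\tag{5}$$

Since $\beta<2$, the lemma gives $rw\to\infty$. Also $w^2=rw/L$. Therefore

$$(1+w)^2=o(rw).\tag{6}$$

**Lemma 2 (Linear forms).** *The following statements hold uniformly over $d$ and over unit vectors $u\in\mathbb R^d$.*

*(i) $\mathbb E\exp(|\langle u,s\rangle|^\beta/K)\le K$.*

*(ii) For every $\varepsilon>0$, there are a number $t_0$, independent of $u$ and $d$, and a set of coordinates $J=J(u)$ with the following property. For each $t\ge t_0$, with probability at least $1-e^{-\kappa t^\beta}$,*

$$\|s_J\|_\beta\le(1+\varepsilon)t\quad\text{and}\quad|\langle u,s-s_J\rangle|\le\varepsilon t .$$

*Here $s_J$ is $s$ with the coordinates outside $J$ set to zero. On this event, $\langle u,s\rangle\le(\|u\|_\infty^\vartheta+2\varepsilon)t$.*

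### A.1 Centroids near a vertex

Let $\eta\in(0,1/4]$ be a constant to be fixed below. By symmetry, consider $c=re_1+\delta$ with $0<t=\|\delta\|\le\eta r$. Write $\delta=(\delta_1,\delta')$ and $s=(s_1,s')$, and define

$$a=r+2\delta_1,\qquad R=\frac{\delta_1(M'-r)+\langle\delta',s'\rangle}t,\qquad N=2tR-t^2 .$$

The variables $R$ and $N$ depend only on $s'$. By Lemmas 1 and 2, $\|R\|_{L^8}\le K(1+w)$.

From (1),

$$S_c-\alpha\le r(s_1-M')+S_c-S_{re_1}=a(s_1-M')+N .\tag{7}$$

Let $\Psi(y)=\mathbb E(\xi-y)_+$, so that $\Psi'(y)=-\Pr(\xi>y)$ and $\Psi''=f$ almost everywhere. Let $\tilde N\ge N$ be any function of $s'$ with $\tilde N_+=N_+$. Integrating over $s_1$ gives $\Phi(c)\le a\,\mathbb E\Psi(M'-\tilde N/a)$. As $a\ge r/2$, Taylor's formula yields

$$\Phi(c)\le\mathbb E\Big[a\Psi(M')+\tfrac12\tilde N\,T(M')\Big]+\frac{\mathbb E[\tilde N^2Q]}{rwd},\qquad Q\triangleq wd\sup_{y\ge y_0}f(y),\tag{8}$$

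where $y_0=M'-2N_+/r$.

**Control of $Q$.** Let $Y=|\langle\delta',s'\rangle|/\|\delta'\|$, with $Y=0$ if $\delta'=0$, and put $X=Y/r$. Since $N\le2\eta r|M'-r|+2\|\delta'\|Y-\|\delta'\|^2$, we have

$$N_+\le2\eta r|M'-r|+\min\{Y^2,2\eta rY\}.$$

Using $\eta\le1/4$, we obtain

$$r-y_0\le2(r-M')_++4r\min\{X^2,\eta X\}.$$

Define $\omega(\eta)=\sup_{x>0}x^{-\beta}\min\{x^2,\eta x,1\}$. Then $\omega(\eta)\to0$ as $\eta\to0$. Indeed, the ratio is at most $\min\{x^{2-\beta},x^{-\beta}\}$, which is small near $0$ and $\infty$, and it is $O(\eta)$ on compact subsets of $(0,\infty)$.

Now $r/w=L$ and $LX^\beta\le2\kappa Y^\beta$. The bound (5) is nonincreasing in $y$, so it gives

$$Q\le K\exp\big(K(r-M')_+/w+K\omega(\eta)Y^\beta\big).$$

By (4), Lemma 2(i) and the Cauchy–Schwarz inequality, there is $\eta_0>0$ such that $\mathbb EQ^2\le K$ for all $\eta\le\eta_0$, with $K$ independent of $\eta$. The last term of (8) is therefore at most $K\|\tilde N\|_{L^4}^2/(rwd)$.

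Let $\tau^2=\varepsilon_0rw$, where $\varepsilon_0>0$ is a small constant. We distinguish two cases.

**Case $t\le\tau$.** Take $\tilde N=N$. By the equality in (7), the first term of (8) is

$$\mathbb E\big[(r(s_1-M')+S_c-S_{re_1})\mathbf 1_{\mathcal E}\big]=\Phi^\star-\frac{t^2}{2d},$$

because $re_1$ is the mean of $s$ on $\mathcal E$. Also $\|N\|_{L^4}^2\le Kt^2((1+w)^2+t^2)$. With (6), we get

$$\Phi(c)\le\Phi^\star-\frac{t^2}d\Big(\frac12-K\varepsilon_0-o(1)\Big).\tag{9}$$

**Case $\tau<t\le\eta r$.** Take $\tilde N=\max\{N,-\tau^2/2\}$. Since $N\le2R^2-t^2/2$, we have

$$0\le\tilde N+\tau^2/2\le2R^2 .$$

The variable $T(M')$ is the minimum of $d-1$ independent uniform variables. It has mean $1/d$ and second moment at most $2/d^2$. Hence

$$\tfrac12\mathbb E[\tilde N\,T(M')]\le-\frac{\tau^2}{4d}+\frac{K(1+w)^2}d .$$

Furthermore, $a\,\mathbb E\Psi(M')\le(1+2\eta)\Phi^\star$, and (6) gives $\|\tilde N\|_{L^4}\le\tau^2$ for large $d$. Since $\Phi^\star\le K\tau^2/(\varepsilon_0d)$, inequality (8) becomes

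$$\Phi(c)\le\Phi^\star-\frac{\tau^2}d\Big(\frac14-\frac{K\eta}{\varepsilon_0}-K\varepsilon_0-o(1)\Big).\tag{10}$$

We fix $\varepsilon_0$ small, then $\eta\le\eta_0$ small, so that the brackets in (9) and (10) exceed $1/8$ for large $d$. As $\tau\to\infty$, Proposition 1 holds whenever $\operatorname{dist}(c,\mathcal C^\star)\le\eta r$.

### A.2 Centroids far from every vertex

Let $\operatorname{dist}(c,\mathcal C^\star)>\eta r$. By continuity of $\Phi$, we may assume $c\ne0$. Write $c=\rho ru$ with $\rho>0$ and $\|u\|=1$, and set

$$\lambda=\tfrac12(\rho+1/\rho)\ge1,\qquad\mu=\|u\|_\infty^\vartheta\le1 .$$

The distance condition reads $\rho^2+1-2\rho\|u\|_\infty>\eta^2$. Thus $\rho$ and $\|u\|_\infty$ cannot both be close to $1$, and $\lambda\ge(1+\eta')\mu$ for some $\eta'>0$ depending only on $\eta$ and $\beta$. Choose $\varepsilon>0$ such that

$$\Big(1+\frac{\eta'}2\Big)\Big(\frac1{1+\eta'}+2\varepsilon\Big)\le1-2\varepsilon .$$

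Split the coordinates into two halves. Then $M_2$ is at least the smaller of the two maxima, so (4) with a large $p$ gives $\Pr(M_2<(1-\varepsilon)r)\le d^{-2}$.

Outside this event, $\alpha\ge(1-2\varepsilon)r^2$. The inequality $S_c>\alpha$ then implies

$$\langle u,s\rangle>\frac{\rho^2+1-2\varepsilon}{2\rho}\,r\ge(1-2\varepsilon)\lambda r\ge(\mu+2\varepsilon)\Big(1+\frac{\eta'}2\Big)r .$$

We apply Lemma 2(ii) with $t=(1+\eta'/2)r$. Since $\kappa r^\beta\sim L$, it gives $\Pr(S_c>\alpha)\le d^{-1-\chi}$ for a constant $\chi>0$ that does not depend on $c$.

Finally, $S_c\le\langle u,s\rangle^2$ and $\alpha\ge-r^2$, so

$$g_c\le\langle u,s\rangle^2+r^2 .\tag{11}$$

Hölder's inequality and Lemma 2(i) give $\Phi(c)\le K_pr^2d^{-(1+\chi)(1-1/p)}$. For a large fixed $p$, this is $o(1/d)$. Since $d\Phi^\star\to\infty$, Proposition 1 follows. ∎

### A.3 Proof of Proposition 2

Let $c=re_1+\delta$ with $\|\delta\|\le1$, so that $S_c-S_{re_1}=2\langle\delta,s-re_1\rangle-\|\delta\|^2$. Conditionally on $\mathcal E$, the variable $s_1$ has the law of $M_1$. The coordinates $s_2,\dots,s_d$ are conditionally uncorrelated and exchangeable. Their second moments are at most $d/(d-1)$, because $\mathbb E[\|s\|^2\mid\mathcal E]=d$. By (4),

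$$\mathbb E\big[|S_c-S_{re_1}|\ \big|\ \mathcal E\big]\le K(1+w),$$

and the same bound holds for $c'$. On $\mathcal E$, we have

$$\min\{g_c,g_{c'}\}\ge g_{re_1}-|S_c-S_{re_1}|-|S_{c'}-S_{re_1}| .$$

Hence $\mathbb E\min\{g_c,g_{c'}\}\ge\Phi^\star-K(1+w)/d$. This exceeds $1/(8d)$ by Lemma 1 and (6). ∎

## B Proof of Theorem 2

Let $\Lambda=\log n$. Write $P$ for the law of $s$, $P_n$ for the empirical law of the vectors $s^l=A^{-1}x^l$, and $\hat\Sigma=P_n[ss^\top]$.

**Concentration events.** With probability at least $1-n^{-2}$, all entries $|s_i^l|$ are at most $B_0=K\Lambda^{1/\beta}$. The truncated variable $\xi\mathbf 1_{|\xi|\le B_0}$ is centered and bounded by $B_0$, and its variance is $1-O(1/n)$. Each of the next three bounds fails with additional probability at most $n^{-2}$.

First, the covariance bound for sub-Gaussian vectors (Vershynin, 2018, Theorem 4.6.1) gives

$$\varepsilon\triangleq\|\hat\Sigma-I\|_{\rm op}\le KB_0^2\sqrt{(d+\Lambda)/n}.\tag{12}$$

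Second, Hoeffding's inequality, a $1/2$-net of the sphere with at most $5^d$ points and a union bound over subsets give, for all $I\subseteq\{1,\dots,n\}$,

$$\Big\|\sum_{l\in I}s^l\Big\|^2\le KB_0^2\,|I|\,(d+|I|\Lambda).\tag{13}$$

Third, let $\mathcal G$ be the class of all functions $\min\{g_c,g_{c'}\}$, which contains every $g_c$. For $g\in\mathcal G$ and $y\ge0$, the set $H=\{g>y\}$ is an intersection of two half-spaces in the variables $(s,\alpha(s))$. These sets thus have VC dimension $O(d)$. The relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) give, for all of them,

$$|P_nH-PH|\le K\big(\sqrt{\nu\,PH}+\nu\big),\qquad\nu=d\Lambda/n .\tag{14}$$

**Uniform deviation over $\mathcal G$.** Let $g=\min\{g_c,g_{c'}\}$ and $B=r^2+K\Lambda^{2/\beta}$. By (11) and Lemma 2(i), we have $P(g>B)\le1/n$ and $P(g-B)_+\le Kr^2/\sqrt n$.

Proposition 1 gives $Pg\le\Phi^\star$. Integrating (14) over $y\in[0,B]$ therefore yields

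$$|(P_n-P)\min\{g,B\}|\le K\big(\sqrt{\nu B\Phi^\star}+\nu B\big).$$

By (14) again, the set $I=\{l:g(s^l)>B\}$ has at most $Kd\Lambda$ elements. On $I$, we have $g-B\le S_c$. If $I$ is not empty, (13) gives

$$P_n(g-B)_+\le\frac1n\sum_{l\in I}S_c(s^l)\le\frac{\|\sum_{l\in I}s^l\|^2}{n|I|}\le\Lambda^K\frac dn .$$

Since $n\ge d^2$ and $\Phi^\star\le\Lambda^K/d$, these bounds show that $\sup_{g\in\mathcal G}|(P_n-P)g|\le\Lambda^K/\sqrt n$.

The right-hand side of (3) is a signed sum of at most $6d$ elements of $\mathcal G$. The empirical gain $\hat G(\mathcal C)=P_n\max_jS_{c_j}$ thus satisfies, for all $\mathcal C$,

$$\hat G(\mathcal C^\star)-\hat G(\mathcal C)\ge\tfrac14\operatorname{err}(\mathcal C)-\Lambda^Kd/\sqrt n .\tag{15}$$

**Effect of whitening.** We may assume $\varepsilon\le1/2$, since otherwise (12) makes the theorem trivial. The codebook $\mathcal C'=A^\top\hat W\hat{\mathcal C}$ maximizes $P_n\max_j(2\langle c_j,s\rangle-c_j^\top\hat\Sigma c_j)$. Comparing it with $\mathcal C^\star$ gives

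$$\frac{\hat G((1-\varepsilon)\mathcal C')}{1-\varepsilon}\ge\hat G(\mathcal C^\star)-\varepsilon r^2 .$$

As $\hat G(\mathcal C^\star)\le B_0^2$, it follows that $\hat G(\mathcal C^\star)-\hat G((1-\varepsilon)\mathcal C')\le\varepsilon(B_0^2+r^2)$. We conclude with (12), (15) and the elementary bound $\operatorname{err}(\mathcal C')\le8\operatorname{err}((1-\varepsilon)\mathcal C')+8\varepsilon^2r^2$. ∎

## C Proof of Theorem 3

Write $s_i=\sqrt{v_i}\,g_i$, where the $v_i$ are i.i.d. and not constant. Let $\sigma_j^2=\sum_iu_{ji}^2v_i$, and let $g$ be an independent standard Gaussian.

**Decoupling.** This step follows the proof of the correlation inequality for Gaussian mixtures of Eskenazis, Nayar and Tkocz (2018). Šidák's inequality (1967) states that every centered Gaussian vector $(X_j)$ satisfies $\Pr(\max_jX_j^2\le y)\ge\prod_j\Pr(X_j^2\le y)$. Conditionally on $v=(v_1,\dots,v_d)$, it gives

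$$\Pr\big(\max_j\langle u_j,s\rangle^2\le y\mid v\big)\ge\prod_j\Pr(\sigma_j^2g^2\le y\mid v).$$

Each factor is a nonnegative, nonincreasing function of the independent variables $v_i$. By Harris's inequality (1960), the expectation of such a product is at least the product of the expectations. Therefore

$$\mathbb E\max_j\langle u_j,s\rangle^2\le\mathbb E\max_jZ_j,$$

where the $Z_j$ are independent and $Z_j$ has the law of $\sigma_j^2g^2$.

**Comparison with one source.** For $y\ge0$, the function $\varphi_y(a)=\mathbb E\max\{ag^2,y\}$ is convex on $[0,\infty)$. It is strictly convex when $y>0$. Since $\sum_iu_{ji}^2=1$,

$$\mathbb E\max\{Z_j,y\}=\mathbb E\varphi_y(\sigma_j^2)\le\sum_iu_{ji}^2\,\mathbb E\varphi_y(v_i)=\mathbb E\max\{\xi^2,y\}.$$

The inequality is strict if $y>0$ and $u_j$ has at least two nonzero coordinates.

We replace the $Z_j$ one at a time by independent copies of $\xi^2$, taking for $y$ the maximum of the other variables. As $k\ge2$, this maximum is positive with positive probability. We obtain

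$$\mathbb E\max_j\langle u_j,s\rangle^2\le\mathbb E\max_{j\le k}s_j^2,$$

with strict inequality unless every $u_j$ is a signed coordinate vector. Among lists of such vectors, equality holds exactly when the indices are distinct. ∎

## D Proof of Theorem 4

Given codebooks supported on disjoint sets of coordinates, their *product* consists of all sums of one centroid from each. Sizes multiply and gains add. We write $G_{\rm opt}$ for the optimal gain with $k$ centroids, and $u_c=c/\|c\|$ for $c\ne0$.

### D.1 Tail index below two

Let $\mathcal Z=\{z:\|z\|_\infty\le1,\ \sum_i|z_i|^\beta\le\gamma\}$. Its nonnegative, nonincreasing elements satisfy $z_i\le(\gamma/i)^{1/\beta}$. As $\beta<2$, they form a compact subset of $\ell_2$.

A maximizer of $\|z\|^2$ on this subset satisfies $\sum_iz_i^\beta=\gamma$. By strict convexity of $a\mapsto a^{2/\beta}$, it has at most one coordinate in $(0,1)$. Thus $z^\gamma$ is the unique maximizer, with value $\Gamma=\lfloor\gamma\rfloor+\{\gamma\}^{2/\beta}$. By compactness, sorted near-maximizers are close to $z^\gamma$.

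**Lower bound on the gain.** Take $\gamma_1,\dots,\gamma_m\in(0,1)$ with sum less than $\gamma$. Form the product of reference codebooks on disjoint blocks of $\lceil d^{\gamma_l}\rceil$ coordinates. For large $d$, it has at most $k$ points. By Lemma 1, its gain is $(1+o(1))r^2\sum_l\gamma_l^{2/\beta}$. Optimizing over the exponents gives $\liminf G_{\rm opt}/r^2\ge\Gamma$.

**Upper bound on the scores.** Fix $\varepsilon\in(0,1)$. Apply Lemma 2(ii) to every $u_c$, with $t=(1+\varepsilon)\gamma^{1/\beta}r$. Since $ke^{-\kappa t^\beta}\to0$, all these events hold together with probability tending to one. So does the event $\|s\|_\infty\le(1+\varepsilon)^2r$.

On their intersection, the vector $z_c=s_{J(u_c)}/((1+\varepsilon)^2r)$ belongs to $\mathcal Z$, and $\langle u_c,s\rangle/r\le\langle u_c,z_c\rangle+K_\gamma\varepsilon$. We set $z_c=0$ if $c=0$. Every centroid then satisfies

$$\frac{S_c}{r^2}\le\|z_c\|^2-\Big\|\frac cr-z_c\Big\|^2+K_\gamma\varepsilon\frac{\|c\|}r\le\|z_c\|^2-\frac12\Big\|\frac cr-z_c\Big\|^2+K_\gamma\varepsilon .\tag{16}$$

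Let $X=S_{q(s)}/r^2$. As $\varepsilon$ is arbitrary, (16) shows that $(X-\Gamma)_+\to0$ in probability. Moreover, $X_+\le\max_c\langle u_c,s\rangle^2/r^2$, which is bounded in $L^2$ by Lemma 2(i) and a union bound. Hence $\mathbb E(X-\Gamma)_+\to0$. Together with $\liminf\mathbb EX\ge\Gamma$, this gives $\mathbb E|X-\Gamma|\to0$.

Now apply (16) to $c=q(s)$. With probability tending to one, $\|z_c\|^2\ge\Gamma-K_\gamma\varepsilon$ and $\|c/r-z_c\|^2\le K_\gamma\varepsilon$. Letting $\varepsilon\to0$ proves (a).

### D.2 Light tails

Define

$$\psi(\lambda)=\log\mathbb Ee^{\lambda\xi},\qquad\sigma^2=\sup_{\lambda>0}2\psi(\lambda)/\lambda^2\in[1,\infty),\qquad\varrho^2=2\sigma^2\log k .$$

**Lower bound on the gain.** Fix $\sigma'\in(0,\sigma)$ and choose $\lambda>0$ with $\psi(\lambda)>\sigma'^2\lambda^2/2$. At $a=\psi'(\lambda)>0$, the Cramér rate function satisfies

$$I(a)=\lambda a-\psi(\lambda)<a^2/(2\sigma'^2).$$

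Fix $\gamma'\in(0,1)$. Take $n'=\lfloor d^{\gamma'}\rfloor$ disjoint blocks of $m=\lfloor2\sigma'^2\log n'/a^2\rfloor$ coordinates each. By Cramér's theorem, a block has average at least $a$ with probability $e^{-m(I(a)+o(1))}$. Some block therefore does so with probability tending to one.

Consider the codebook made of the origin and of $a$ times the indicator vector of each block. Its gain is at least $(1-o(1))ma^2=(2\sigma'^2\gamma'-o(1))\log d$. If $\ell\gamma'<\gamma$, the product of $\ell$ such codebooks has at most $k$ points for large $d$. Letting $\ell\gamma'\to\gamma$ and $\sigma'\to\sigma$, we get $\liminf G_{\rm opt}/\varrho^2\ge1$.

**Size of the centroids.** Let $Y=\max_{c\ne0}\langle u_c,s\rangle_+/\varrho$. The Chernoff bound gives $\Pr(Y^2>y)\le k^{1-y}$, so $\mathbb E(Y^2-1)_+\le1/\log k$. We also have

$$S_{q(s)}/\varrho^2\le Y^2-\big(\|q(s)\|/\varrho-Y\big)^2 .$$

Taking expectations, we find that $\mathbb E|Y^2-1|\to0$ and $\mathbb E(\|q(s)\|/\varrho-Y)^2\to0$. Thus $\|q(s)\|/\varrho\to1$ in probability.

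In an optimal codebook, each centroid whose cell has positive probability is the mean of that cell. Jensen's inequality and the light tails then give

$$\mathbb E\|q(s)\|_\infty\le\mathbb E\|s\|_\infty=o(\sqrt{\log d})=o(\varrho).$$

This proves (b). ∎

## E Technical lemmas

**Proof of Lemma 1.** Let $V=-\log T$. By assumption, $V'(t)=2f(t)/T(t)\sim\kappa\beta t^{\beta-1}$, and so $V(t)\sim\kappa t^\beta$. Define $b$ by $V(b)=L$, and let $w_0=b/L$. Then $\kappa b^\beta\sim L$, and

$$\frac1{Kw_0}\le V'(t)\le\frac K{w_0}\qquad\text{for }t\in[b/2,2b].\tag{17}$$

Put $Z=V(M)-L$. Since $V(|\xi|)$ is a standard exponential variable, we have for $z\ge0$

$$\Pr(Z>z)\le e^{-z},\qquad\Pr(Z<-z)\le\exp(-e^z/3).$$

If $M\le b$, then (17) and the monotonicity of $V$ give $b-M\le Kw_0(-Z)$. If $b\le M\le2b$, then $M-b\le Kw_0Z$. If $M>2b$, then $Z\ge L/K$ and $w_0\ge1/L$, so that

$$M\le K(L+Z)^{1/\beta}\le Kw_0Z^{1+1/\beta}.$$

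These inequalities prove (4) with $(b,w_0)$ in place of $(r,w)$. Taking $m=d$ gives $|r-b|\le Kw_0$. Hence $r\sim b$ and $w\sim w_0$, and (4) follows.

It likewise suffices to prove (5) with $(b,w_0)$. For $y\in[b/2,2b]$, it follows from $f=\frac12V'e^{-V}$ and (17). For $y>2b$, we have $f(y)\le d^{-2^\beta+o(1)}\le1/(w_0d)$. For $y<b/2$, the right-hand side is at least $d^{K/2-1}/w_0$, which exceeds $\sup f$ when $K\ge4$ and $d$ is large.

For the lower bound on $\Phi^\star$, we use (1) and (17):

$$\Phi^\star\ge rw_0\Pr(M'\le b)\Pr(s_1>b+w_0)\ge rw/(Kd).$$

For the upper bound, (2) gives $2d\,\Phi^\star=r\,\mathbb E(M_1-M_2)$. The variable $M_2$ is at least the smaller of the maxima over two halves of the coordinates. Thus (4) yields $\mathbb E(M_1-M_2)\le Kw$. ∎

**Proof of Lemma 2.** We have $\mathbb E\exp(\kappa'|\xi|^\beta)<\infty$ for every $\kappa'<\kappa$. Let $\beta^*=\infty$ if $\beta\le1$, and $\beta^*=\beta/(\beta-1)$ otherwise. For i.i.d. centered variables with such an exponential moment, Theorem 3.1 of Kuchibhotla and Chakrabortty (2022) states that, for all $u\in\mathbb R^d$ and $y\ge0$,

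$$\Pr\Big(|\langle u,s\rangle|>K\big(\|u\|\sqrt y+\|u\|_{\beta^*}\,y^{1/\beta}\big)\Big)\le2e^{-y}.\tag{18}$$

When $\|u\|\le1$, interpolation gives $\|u\|_{\beta^*}\le\|u\|_\infty^\vartheta$. Statement (i) follows, since $\sqrt y\le y^{1/\beta}$ for $y\ge1$.

For (ii), let $J=\{i:|u_i|>\theta\}$, so that $|J|\le\theta^{-2}$. Apply (18) to $u-u_J$, with $y=\kappa t^\beta+\log4$. Because $\beta<2$, we have $K(\sqrt y+\theta^\vartheta y^{1/\beta})\le\varepsilon t$ for a small fixed $\theta$ and all large $t$. The second inequality in (ii) then fails with probability at most $e^{-\kappa t^\beta}/2$.

Next, choose $\kappa'<\kappa$ with $\kappa'(1+\varepsilon)^\beta>\kappa$. By Markov's inequality, for large $t$,

$$\Pr\big(\|s_J\|_\beta>(1+\varepsilon)t\big)\le\big(\mathbb Ee^{\kappa'|\xi|^\beta}\big)^{\theta^{-2}}e^{-\kappa'(1+\varepsilon)^\beta t^\beta}\le\tfrac12e^{-\kappa t^\beta}.$$

The last claim follows from $\langle u,s_J\rangle\le\|u\|_{\beta^*}\|s_J\|_\beta$. This is Hölder's inequality for $\beta>1$, and a consequence of $\|s_J\|_1\le\|s_J\|_\beta$ for $\beta\le1$. ∎
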